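# The Price of Unknown Profiles in Reinforcement Learning with State-Action Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Two state-action pairs of a Markov Decision Process (MDP) are equivalent, in the sense of Asadi et al. (2019), if they share their mean reward and their sorted transition probabilities. A learner who knows the $C$ classes and the sorting permutations, called profiles, pays for $C$ classes instead of $SA$ pairs. This paper determines how much of that gain can survive when the profiles are unknown. We grant the learner the classes and the exact sorted distribution $q$. For every $q$ supported on at most $S/8$ states, we show that the minimax regret is $SA\,\Psi_q(T/SA)$ for an explicit functional $\Psi_q$, up to logarithms and at most one factor of the diameter $D$. In the worst case nothing is gained: six classes already force regret $\Omega(\sqrt{DSAT})$. For well-separated probabilities the regret is $\widetilde\Theta(DSA)$. Between these extremes, every exponent in $(0,1/2)$ occurs. For a Zipf law of index $\alpha>1$, over an explicit range of horizons, the minimax regret is
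$$\widetilde\Theta\big(D\,(SA)^{1-\gamma}\,T^{\gamma}\big),\qquad \gamma=\frac{3}{2\alpha+4}.$$
We also prove an upper bound for a learner who knows only the classes.

## 1. Introduction

This paper concerns undiscounted Reinforcement Learning (RL) in a finite MDP, where a learner follows a single trajectory and is judged by its regret. Without structure, the minimax regret over $T$ steps is of order $\sqrt{DSAT}$, for $S$ states, $A$ actions and diameter $D$. In many environments, however, the same few transition distributions recur with their next states relabeled.

Asadi et al. (2019) formalize this by splitting a transition distribution into a sorted vector, which we call its *shape*, and a sorting permutation, its *profile*. Given the $C$ equivalence classes and all profiles, their algorithm C-UCRL has regret $\widetilde O(D\sqrt{SCT})$, which improves on UCRL2 by $\sqrt{SA/C}$. (The leading factor $D$ appears in their proof but not in their displayed statement.) For unknown profiles or classes, they propose to cluster and pool sorted empirical distributions, and they leave the regret analysis open.

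We ask how far that program can go. Ideal clustering and pooling would return the true classes and shapes, so we give both to the learner for free. Each pair must still find out which next state carries which probability. The cost of doing so depends delicately on the shape. Probabilities that are far apart are quickly told apart, while confusing two very close ones does little harm. The regret comes from the scales in between.

**Contributions.**

(i) We introduce a functional $\Psi_q$ that measures this cost (Definition 2).

(ii) We prove a regret lower bound for every shape with at most $S/8$ nonzero entries (Theorem 1). It assumes no separation and loses no logarithm. It applies a fortiori when shapes or classes must be learned.

(iii) We give an algorithm with regret $\widetilde O\big(DSA(1+\Psi_q(T/SA))\big)$, and a variant that needs only the classes (Theorem 2).

(iv) We deduce minimax rates that are sharp in all of $D,S,A,T$, up to logarithms, for several families of shapes (Section 5). These include a continuum of exponents of $T$ below $1/2$.

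**Related Work.** The closest work, after Asadi et al. (2019), is that of Maillard and Talebi (2024). They refine confidence sets for distributions that agree up to unknown permutations, and illustrate the benefit in RL numerically. We know of no earlier characterization of the regret under unknown profiles. Wan et al. (2024) study MDPs driven by a shared unknown distribution through *known* maps, which corresponds to known profiles.

For unstructured MDPs, the $\sqrt{DSAT}$ lower bound of Jaksch et al. (2010) is matched for large $T$; see Boone and Zhang (2024). Zamir et al. (2026) obtain variance-dependent bounds, which remain of order $\sqrt T$ whenever the cumulative variance grows linearly. Ok et al. (2018) and Boone and Maillard (2025) give asymptotic logarithmic lower bounds for a fixed MDP. The polynomial regimes found here occur before those asymptotics apply.

Knowing a distribution up to relabeling is a standard benchmark in estimation (Orlitsky and Suresh, 2015; Valiant and Valiant, 2015), and Canonne and Wimmer (2021) study testing under this promise. Those works concern the whole distribution, whereas regret is governed by its linear functionals. Our functional is in the spirit of the modulus of continuity of Donoho and Liu (1991).

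Our proofs borrow several ideas. The lower bound uses testing between mixtures (Tsybakov, 2009), paired perturbations (Paninski, 2008), and the slow states and trees of Jaksch et al. (2010) and Domingues et al. (2021). The algorithm uses real-time dynamic programming (Barto et al., 1995; Efroni et al., 2019) and variance reduction (Sidford et al., 2018) on dyadic time scales. It plays against a target value (Bubeck et al., 2013; Hajiabolhassan and Ortner, 2023) and searches over that target (compare Bertsekas, 1998).

## 2. Model and Shapes

### 2.1 The RL Problem

Consider an MDP with state space $\mathcal S$ of size $S$, $A$ actions, transition kernel $p$, and mean rewards $\mu(s,a)\in[0,1]$. Its diameter, the largest over $s\ne s'$ of the minimal expected time to reach $s'$ from $s$, is at most $D$. The learner knows $\mu$, the bound $D\ge1$, and the horizon $T\ge2$. With $g_\star$ the optimal gain, the expected regret is
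$$\mathfrak R(T)=Tg_\star-\mathbb E\sum_{t=1}^T\mu(s_t,a_t).$$
We write $pf=\sum_xp(x)f(x)$. There is a function $h_\star:\mathcal S\to[0,D]$ such that
$$g_\star+h_\star(s)=\max_a\big\{\mu(s,a)+p(\cdot|s,a)h_\star\big\}\quad\text{for all }s\tag{1}$$
(Puterman, 1994; Bartlett and Tewari, 2009).

Throughout, $N=T/(SA)$ and $L=10\log(SAT)$. The symbol $\lesssim$ hides universal constants, and $\widetilde O,\widetilde\Theta$ also hide powers of $L$.

### 2.2 Shapes and Ambiguity

The *shape* of a pair is the vector $q_1\ge\dots\ge q_S$ of its sorted transition probabilities. A *profile* is a bijection $\sigma:[S]\to\mathcal S$ with $p(\sigma(i)|s,a)=q_i$. We call $i$ the *rank* of $\sigma(i)$.

We allow the learner to know the transitions of some pairs outright. The remaining pairs, possibly all of them, are *hidden*.

**Definition 1 (Minimax regret of a shape).** A *$q$-instance* is an MDP as above whose hidden pairs all have shape $q$. The learner is told $q$ and which pairs are hidden. We denote by $\mathfrak R^\star(q)$ the infimum over learners of the supremum of $\mathfrak R(T)$ over $q$-instances and initial states.

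With $n$ samples, the square root of a probability can be located to within about $n^{-1/2}$. This suggests the following definition.

**Definition 2 (Ambiguity).** For real $n>0$, a set $J\subseteq[S]$ is an *$n$-cluster* if $|\sqrt{q_i}-\sqrt{q_j}|\le n^{-1/2}$ for all $i,j\in J$. Its mass and dispersion are
$$q(J)=\sum_{i\in J}q_i,\qquad d(J)=\min_z\sum_{i\in J}|q_i-z|.$$
The *ambiguity* of $q$ is
$$\Phi_q(n)=\max\Big\{\sum_{J\in\mathcal J}x_J\ :\ 0\le x_J\le d(J),\ \ \sum_{J\in\mathcal J}\frac{x_J^2}{q(J)}\le\frac1n\Big\},$$
where the maximum also ranges over families $\mathcal J$ of disjoint $n$-clusters of positive dispersion. We set
$$\Psi_q(N)=\sup_{0<n\le N}n\,\Phi_q(n).$$

Informally, relabeling inside $J$ can move mass up to $d(J)$ from one set of states to another. The quadratic constraint keeps these moves below the sampling noise.

We also use a coarser quantity. Let $W_q(n)$ be the total mass of the indices $i$ for which some $j\ne i$ satisfies $|\sqrt{q_i}-\sqrt{q_j}|\le n^{-1/2}$. Put $\Psi_q^+(N)=\sup_{0<n\le N}\sqrt{nW_q(n)}$. The inequality $d(J)\le q(J)$ and Cauchy–Schwarz give
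$$\Phi_q(n)\le W_q(n)\le1,\qquad \Psi_q(N)\le\Psi_q^+(N)\le\sqrt N.\tag{2}$$
Since $\Phi_q$ and $W_q$ are nonincreasing, for $\lambda\ge1$,
$$\Psi_q(\lambda N)\le\lambda\Psi_q(N),\qquad\Psi_q^+(\lambda N)\le\lambda\Psi_q^+(N).\tag{3}$$
If at least half of the entries of $q$ vanish, the cluster $J=[S]$ shows that $\Phi_q(1)=1$.

Both of our bounds rely on the next lemma, proved in Appendix A.

**Lemma 1 (Water-filling).** Let $(d_j,w_j)$ be finitely many pairs of positive numbers, and let $\beta>0$. There are $x_j\in(0,d_j]$, with sum $F$, such that:

(a) $\sum_jx_j^2/w_j\le\beta$;

(b) $\sum_{j:\,x_j<d_j}w_j\le F^2/\beta$;

(c) $\sum_jy_j\le2F$ whenever $0\le y_j\le d_j$ and $\sum_jy_j^2/w_j\le\beta$.

## 3. A Lower Bound for Every Shape

We first show that mass of order $\Phi_q(n)$ can be moved, by relabeling alone, without being noticed.

**Proposition 1.** There is a universal $c_0\in(0,1)$ with the following property. Let $q$ have $\Gamma$ nonzero entries, suppose $\Phi_q(n)>0$, and let $\mathcal O$ be a set of $2\Gamma$ points. There are disjoint sets $G,B\subseteq\mathcal O$, numbers $\theta$ and $\rho\le W_q(n)$, and priors $\Pi_0,\Pi_1$ on arrangements $p$ of the nonzero entries of $q$ on $\mathcal O$, such that:

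(i) $p(G\cup B)=\rho$ under both priors;

(ii) $p(G)\le\theta$ under $\Pi_0$, and $p(G)\ge\theta+\Phi_q(n)/4$ under $\Pi_1$;

(iii) if $p$ is drawn from the prior and then sampled $\nu=\lfloor c_0n\rfloor$ times, the two laws of the sample are within total variation $1/4$.

The proof is in Appendix B.

**Remark 1.** Comparing two fixed profiles would not suffice. If $q$ is uniform on $\Gamma$ points, two arrangements that are hard to distinguish with $n$ samples are within total variation $O(1/n)$. Yet $\Phi_q(n)=n^{-1/2}$ for $1\le n\le\Gamma$.

**Theorem 1 (Lower bound).** There are universal constants $c_1,c_2>0$ with the following property. Let $q$ have $\Gamma\le S/8$ nonzero entries, and let $A\ge3$ and $D\ge4\log_2S$. For every $n\ge1$ with
$$T\ge c_1SA\,n\big(1+DW_q(n)\big),$$
we have
$$\mathfrak R^\star(q)\ge c_2\,DSA\,n\,\Phi_q(n)-D.$$
The hard MDPs have at most six equivalence classes, and all hidden pairs lie in one of them.

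Appendix C contains the proof, with $c_1=4000$. The learner in Theorem 1 knows every class and every shape. The bound therefore applies to any procedure that estimates them, including C-UCRL combined with any clustering method.

## 4. Unknown Profiles: The Resolve Algorithm

We now describe an algorithm, Resolve, which shows that $\Psi_q$ is the right functional. It proceeds in *runs* and discards its data between runs.

Within a run, the visits $m+1,\dots,2m$ to a hidden pair form an *epoch*, for $m=1,2,4,\dots$ Let $p$ be the transition distribution of the pair and $\widehat p$ the empirical distribution of its first $m$ transitions. Set
$$\omega=\sqrt{L/m},\qquad n=m/(16L).$$
The epoch is *localized* if $|\sqrt{\widehat p(x)}-\sqrt{p(x)}|\le\omega$ for all $x$.

From $\widehat p$ we choose a set $I\subseteq\mathcal S$, fixed throughout the epoch. Outside $I$ we maintain an estimate $\bar p$ and a radius $\epsilon$ intended to satisfy
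$$\sum_{x\notin I}|p(x)-\bar p(x)|\le\epsilon.\tag{4}$$
Inside $I$ we only estimate the one expectation that the algorithm needs.

### 4.1 Case 1: Known Shapes

Put $x$ in bin $k\ge0$ if $k\omega\le\sqrt{\widehat p(x)}<(k+1)\omega$, and let
$$J_k=\{i:(k-1)\omega\le\sqrt{q_i}<(k+2)\omega\}.$$
For each residue of $k$ modulo 3, apply Lemma 1 with $\beta=1/n$ to those pairs $(d(J_k),q(J_k))$ with $d(J_k)>0$. Call bin $k$ *open* if $x_k<d(J_k)$. All other bins are *closed*.

Let $I$ be the union of the open bins. On a closed bin $k$, let $\bar p$ equal a median of $(q_i)_{i\in J_k}$, or zero if $J_k$ is empty. Take $\epsilon=\sum_{k\text{ closed}}d(J_k)$.

**Lemma 2.** In a localized epoch, (4) holds, $\epsilon\le3\Phi_q(n)$, and $p(I)\le3n\Phi_q(n)^2$.

### 4.2 Case 2: Known Classes, Unknown Shapes

Suppose the learner only knows a partition of the hidden pairs into $C$ groups, each with a common shape. Let $\Gamma$ bound the support sizes of these shapes, and let $\kappa=\max_q\sum_i\sqrt{q_i}\le\sqrt\Gamma$. Neither number is used by the algorithm.

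Call $x$ *resolved* if $|\sqrt{\widehat p(x)}-\sqrt{\widehat p(y)}|>2\omega$ for all $y\ne x$. Let $I$ be the set of unresolved states.

Keep one list for each group $c$ and rank $j$. Whenever a pair of $c$ is played while it has a resolved state $x$ of empirical rank $j$, append $\mathbf 1\{s_{t+1}=x\}$ to that list. If the list currently has length $k$ and mean $\widehat q$, set $\bar p(x)=\widehat q$ and give $x$ the radius $2\sqrt{\widehat qL/k}+L/k$. For an empty list, use estimate 0 and radius 1. Let $\epsilon$ be the sum of the radii of the resolved states.

A list is *accurate* if $|\sqrt{\widehat q}-\sqrt{q_j}|\le\sqrt{L/k}$ at every length $k\ge1$ that it reaches.

**Lemma 3.** Suppose all epochs of a run are localized and all lists are accurate. Then (4) always holds and $p(I)\le W_q(n)$. Moreover, the radii $\epsilon$ of the pairs played sum, over the run, to $O(\kappa\sqrt{LCT}+C\Gamma L^2)$.

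### 4.3 Tracking an Expectation on $I$

The value function depends on the data, and a union bound over all value functions would cost a factor $\sqrt{|I|}$. We avoid this by keeping the value function monotone in time.

**Lemma 4 (Monotone tracking).** Let $m$ be a power of two and $X_1,\dots,X_m$ be i.i.d. from $p$. Let $0=f_0\le f_1\le\dots\le f_m\le\mathbf 1_I$, where $f_i$ depends only on $X_1,\dots,X_{i-1}$ and independent randomness. There are estimates $\underline f_i$, computed from $(f_r,X_r)_{r<i}$, such that with probability at least $1-2m^2e^{-L}$,
$$\underline f_i\le pf_{i-1}\ \text{ for all }i,\qquad\sum_{i=1}^m\big(pf_i-\underline f_i\big)\le1+4\log_2(m)\sqrt{mL\,p(I)}.$$

Lemmas 2–4 are proved in Appendix D, where $\underline f_i$ is given explicitly.

### 4.4 The Algorithm and Its Regret

A run maintains a function $V_t:\mathcal S\to[0,D]$ that is nonincreasing in $t$. Write $\Lambda_t=1-V_t/D$. In each epoch we apply Lemma 4 with $f_i=\Lambda_t\mathbf 1_I$, where $t$ is the time of the $i$-th visit of the epoch.

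For a known pair, put $U_t(s,a)=p(\cdot|s,a)V_t$. For a hidden pair not yet visited in the run, put $U_t(s,a)=D$. Otherwise, if the next visit would be the $i$-th of its epoch, put
$$U_t(s,a)=D\min\Big\{1,\ 1-\sum_{x\notin I}\bar p(x)\Lambda_t(x)+\epsilon-\underline f_i\Big\}.\tag{5}$$

> **Run$(g,\ell)$.** Set $V_1\equiv D$. For $t=1,\dots,\ell$:
> 1. Compute $Q_t=\max_a\{\mu(s_t,a)-g+U_t(s_t,a)\}$.
> 2. If $Q_t<0$, stop and *reject*.
> 3. Otherwise play a maximizing action. Set $V_{t+1}(s_t)=\min\{V_t(s_t),Q_t\}$ and leave the other values unchanged.
>
> **Test$(g,\ell)$.** Execute Run$(g,\ell)$ a total of $\lceil2\log_2T\rceil$ times. The test *fails* if some run rejects, and *passes* otherwise.
>
> **Resolve.** Set $u=1$. For $\ell=1,2,4,\dots$, until $T$ steps have been played:
> 1. Test $u_k=\max\{0,u-(2^k-1)/T\}$ for $k=0,1,\dots$, until a test passes. If target 0 fails, play arbitrarily from then on.
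> 2. If $k\ge1$, bisect between $u_k$ and $u_{k-1}$ on the grid $T^{-1}\mathbb Z$. This finds a target that passed and whose upper neighbor failed. Make it the new $u$.

Each run starts in the state where the previous one ended.

**Theorem 2 (Regret of Resolve).** In any MDP of diameter at most $D$, with maxima taken over the shapes of hidden pairs:

(a) if the shapes are known,
$$\mathfrak R(T)\lesssim L^6DSA\big(1+\max_q\Psi_q(N)\big);$$

(b) if only the $C$ groups are known,
$$\mathfrak R(T)\lesssim L^6D\Big[SA\big(1+\max_q\Psi_q^+(N)\big)+\kappa\sqrt{CT}+C\Gamma\Big].$$

The proof is in Appendix E. Since $\kappa\le\sqrt S$, the middle term in (b) is, up to logarithms, at most the bound of C-UCRL with known profiles.

## 5. Application: Minimax Rates

In this section $q,A,D$ satisfy the assumptions of Theorem 1, $SA$ exceeds a sufficiently large constant, and $N\ge2c_1D$. The calculations are in Appendix F.

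**Corollary 1.** For every such shape,
$$SA\,\Psi_q(N)\ \le\ DSA\,\Psi_q(N/D)\ \lesssim\ \mathfrak R^\star(q)\ \lesssim\ L^6DSA\,\Psi_q(N).$$
In particular, $\mathfrak R^\star(q)=\widetilde\Theta(SA\,\Psi_q(T/SA))$ when $D$ is polylogarithmic.

The dependence on $D$ is also sharp in the following examples. The first is a grid-world shape used by Asadi et al. (2019).

| Nonzero entries of $q$ | Range | $\mathfrak R^\star(q)$ |
|---|---|---|
| $(0.8,0.1,0.05,0.05)$ | $N\ge2c_1D$ | $\widetilde\Theta(DSA)$ |
| uniform on $\Gamma$ points | $N\ge D\Gamma$ | $\widetilde\Theta(DSA\sqrt\Gamma)$ |
| $(\frac12+\varepsilon,\frac12-\varepsilon)$, $0<\varepsilon\le\frac14$ | $N\ge D/\varepsilon^2$ | $\widetilde\Theta(DSA/\varepsilon)$ |

Taking $\varepsilon=\sqrt{D/N}$ gives the lower bound $\Omega(\sqrt{DSAT})$ with $C\le6$. Without the profiles, a small number of classes therefore gives no worst-case gain over unstructured RL.

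Shapes with many scales behave differently from all three examples.

**Corollary 2 (Zipf shapes).** Let $q_i\propto i^{-\alpha}$ for $i\le\Gamma$, where $\alpha>1$, and put $\gamma=3/(2\alpha+4)$. With constants depending on $\alpha$,
$$DSA\min\big\{\sqrt{N/D},\,N^\gamma,\,\Gamma^{3/2}\big\}\ \lesssim\ \mathfrak R^\star(q)\ \lesssim\ L^6DSA\min\big\{N^\gamma,\,\Gamma^{3/2}\big\}.$$
Hence, for $D^{(\alpha+2)/(\alpha-1)}\le N\le\Gamma^{\alpha+2}$,
$$\mathfrak R^\star(q)=\widetilde\Theta\big(D(SA)^{1-\gamma}T^\gamma\big).$$
If in addition $\alpha>2$ and $N\le(SA)^{(\alpha+2)/(\alpha-1)}$, this rate is attained by a learner who knows only that the hidden pairs share a shape.

In the last regime, being told the shape changes the minimax regret by at most logarithmic factors. The rate is set by the profiles alone.

## 6. Conclusion

Under state-action equivalence, the cost of unknown profiles is governed by the ambiguity of the shape, and it is paid for each pair however few the classes are. It ranges from polylogarithmic in $T$ to the full unstructured rate, through every intermediate exponent.

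Some gaps remain. For a general shape, our bounds may differ by a factor up to $D$, besides logarithms. The lower bound does not cover shapes with more than $S/8$ nonzero entries. When the shape is unknown, $\Psi_q^+$ charges for exact ties while $\Psi_q$ does not, and we do not claim that Theorem 2(b) is optimal in general.

## Appendix A. Proof of Lemma 1

The empty case is trivial. Otherwise, let $F(\lambda)=\sum_j\min\{d_j,\lambda w_j\}$. The map $\lambda\mapsto\lambda F(\lambda)$ increases continuously from 0 to $\infty$. Choose $\lambda$ with $\lambda F(\lambda)=\beta$, and put $x_j=\min\{d_j,\lambda w_j\}$.

Then $\sum_jx_j^2/w_j\le\lambda F=\beta$, which is (a). If $x_j<d_j$ then $w_j=x_j/\lambda$, so these weights sum to at most $F/\lambda=F^2/\beta$, which is (b).

For (c), if $y_j>x_j$ then $y_j>\lambda w_j$. Thus $y_j\le x_j+y_j^2/(\lambda w_j)$ for every $j$. Summing gives $\sum_jy_j\le F+\beta/\lambda=2F$. ∎

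## Appendix B. Proof of Proposition 1

Write $\Phi=\Phi_q(n)$, and let $(x_J)_{J\in\mathcal J}$ attain it.

**Cutting clusters into blocks.** A block $b$ consists of two lists of entries, $U_b$ and $U_b'$, of equal length $k_b$. Let $\delta_b$ be the sum of $U_b$ minus the sum of $U_b'$. We construct blocks with weights $w_b>0$ and numbers $y_b\in[0,\delta_b]$ such that
$$\frac{\delta_b^2}{w_b}\le\frac{36}n,\qquad\sum_by_b=\Phi,\qquad\sum_b\frac{y_b^2}{w_b}\le\frac{72}n.\tag{6}$$

Call $J$ *light* if $\max_{i\in J}q_i\le4/n$. For every nonzero entry $q_i$ of a light cluster, form the block $U_b=(q_i)$, $U_b'=(0)$. Take $w_b=\delta_b=q_i$ and $y_b=x_Jq_i/q(J)$. Then $\delta_b^2/w_b\le4/n$. Over the blocks of $J$, we have $\sum y_b=x_J$ and $\sum y_b^2/w_b=x_J^2/q(J)$.

Now let $J$ be any other cluster, with entries $a_1\ge\dots\ge a_{|J|}$. Since $\sqrt{a_1}>2n^{-1/2}$, we have $a_1\le4a_{|J|}$. Put
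$$m=\lfloor|J|/2\rfloor,\qquad z=a_{m+1},\qquad e_i=a_i-a_{|J|+1-i}\quad(i\le m).$$
The number $z$ is a median. The $e_i$ are nonincreasing and sum to $d=d(J)$. Also,
$$e_1\le\big(\sqrt{a_1}+\sqrt{a_{|J|}}\big)n^{-1/2}\le3\sqrt{z/n},\qquad q(J)\le12zm.$$

Let $r=\lceil d/e_1\rceil$, so that $r\le m$, $r\le2d/e_1$ and $e_r>0$. Deal the couples $(a_i,a_{|J|+1-i})$ cyclically into $r$ blocks, putting the first entry in $U_b$ and the second in $U_b'$. Each block receives $k_b\ge m/(2r)$ couples. After the first couple of a block, each $e_i$ it receives is at most the average of $e_{i-r+1},\dots,e_i$. Hence
$$0<\delta_b\le e_1+d/r\le\min\{2e_1,\,3d/r\}.$$
Take $w_b=zk_b$ and $y_b=x_J\delta_b/d$. Then $\delta_b^2/w_b\le\delta_b^2/z\le36/n$ and $\delta_b/w_b\le6d/(zm)$. Over the blocks of $J$, we get $\sum y_b=x_J$ and
$$\sum\frac{y_b^2}{w_b}\le\frac{6x_J^2}{zm}\le\frac{72x_J^2}{q(J)}.$$
This proves (6).

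**The priors.** Give each block its own $k_b$ points of $G$ and $k_b$ points of $B$. Place the unused nonzero entries at fixed other points. At most $\Gamma$ zeros occur in blocks, so $2\Gamma$ points suffice. Let $\rho$ be the total mass of the blocks. Every cluster in $\mathcal J$ has at least two indices, so $\rho\le W_q(n)$.

Apply Lemma 1 to $(\delta_b,w_b)$ with $\beta=K/n$, where $K=2304$. It returns numbers $x_b$ with sum $F$, and $F\ge\Phi/2$ by (6) and part (c). Put $\eta_b=x_b/\delta_b$.

Define priors $\Pi^\pm$ by drawing independent signs $\xi_b$ with means $\pm\eta_b$. If $\xi_b=1$, place $U_b$ on the block's points in $G$ and $U_b'$ on its points in $B$. If $\xi_b=-1$, do the reverse. In either case, rotate each list by an independent uniform cyclic shift. Property (i) holds by construction.

**Indistinguishability.** Let $c_0=1/(2048K)$, and assume $\nu\ge1$, since otherwise (iii) is trivial. First take a $\mathrm{Poisson}(\nu)$ number of samples, so that the counts of different blocks are independent.

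Write $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard facts that $\mathrm{Hel}$ is a metric, $\mathrm{Hel}^2$ is subadditive over products, $\mathrm{TV}^2\le\mathrm{Hel}^2\le\chi^2$, and
$$\mathrm{Hel}^2(P,Q)\le\sum\frac{(P-Q)^2}{P+Q}\le2\,\mathrm{Hel}^2(P,Q).\tag{7}$$

Fix a block and drop its index. Let $P_U$ be the law of the counts generated by the randomly rotated list $U$. We claim that
$$\mathrm{Hel}^2(P_U,P_{U'})\le2\nu\delta^2/w.\tag{8}$$
For a light block the left side is $2(1-e^{-\nu q_i/2})\le\nu q_i$, so (8) holds.

For another block, let $P_z=\mathrm{Poisson}(\nu z)^{\otimes k}$ and $u=U-z\mathbf 1$. Let $u^{(j)}$ be the $j$-th rotation of $u$. The second moment of the Poisson likelihood ratio is
$$1+\chi^2(P_U\|P_z)=\frac1k\sum_{j=0}^{k-1}\exp\Big(\frac\nu z\langle u,u^{(j)}\rangle\Big).$$
The entries of $u$ have one sign and $\|u\|_1\le\delta$. Each exponent thus lies in $[0,36\nu/n]\subseteq[0,1]$, and $\sum_j\langle u,u^{(j)}\rangle=\|u\|_1^2$. Using $e^x\le1+2x$ on $[0,1]$ gives
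$$\chi^2(P_U\|P_z)\le2\nu\|u\|_1^2/w.$$
The same holds for $u'=U'-z\mathbf 1$. Since $\|u\|_1+\|u'\|_1=\delta$, the triangle inequality yields (8).

Let $P=P_U\otimes P_{U'}$ and $P'=P_{U'}\otimes P_U$. Under $\Pi^\pm$, the counts of the block have law $M^\pm=\frac{1\pm\eta}2P+\frac{1\mp\eta}2P'$. We have $M^+-M^-=\eta(P-P')$ and $M^++M^-=P+P'$. By (7) and (8),
$$\mathrm{Hel}^2(M^+,M^-)\le2\eta^2\,\mathrm{Hel}^2(P,P')\le8\nu x_b^2/w_b.$$
Summing over blocks and using Lemma 1(a), the two Poissonized experiments are within total variation $\sqrt{8Kc_0}=1/16$.

Counts are sufficient, and total variation is nondecreasing in the sample size. A Poisson variable with integer mean $\nu$ is at least $\nu$ with probability at least $1/2$. The experiments with exactly $\nu$ samples are therefore within total variation $1/8$.

**Separation.** We have $p(G)=\rho/2+\frac12\sum_b\xi_b\delta_b$, with mean $\rho/2\pm F/2$. Only blocks with $x_b<\delta_b$ have a random sign. By (6) and Lemma 1(b),
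$$\operatorname{Var}p(G)\le\frac14\sum_{b:\,x_b<\delta_b}\delta_b^2\le\frac{9F^2}K.$$
So $p(G)$ is within $F/4$ of its mean with probability at least $1-144/K=15/16$.

Let $\Pi_1$ and $\Pi_0$ be $\Pi^+$ and $\Pi^-$ conditioned on these events. Then (ii) holds with $\theta=\rho/2-F/4$, because $F/2\ge\Phi/4$. Each conditioning changes the law of the sample by at most $1/16$ in total variation, which gives (iii). ∎

## Appendix C. Proof of Theorem 1

Write $\Phi=\Phi_q(n)$ and $W=W_q(n)$. By (1) the regret is always at least $-D$, so assume $\Phi>0$. Take the objects of Proposition 1, and let $H=D/8\ge1$.

**The MDP.** Number the states $1,\dots,S$. States $i\le\lfloor S/2\rfloor$ are *inner nodes*. There, action 1 leads to $2i$, every other action leads to $\min\{2i+1,S\}$, and the reward is 0.

The other states are *leaves*. We identify $2\Gamma$ of them with $\mathcal O$ and call the remaining $M\ge S/4$ *contexts*. The initial state is a context. A *reset* is a move to a uniformly random context.

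At every leaf, action $A$ is an *exit*. It pays 0, leads to state 1 with probability $1/(4H)$, and otherwise stays put. The other $A-1$ actions behave as follows.

| State | Reward | Transition |
|---|---|---|
| context $x$, action $a$ | $1/2$ | an arrangement $p_{x,a}$ of $q$ on $\mathcal O$ |
| in $G$ | $1$ | reset with probability $1/H$, otherwise stay |
| in $B$ | $1/2$ | reset with probability $1/H$, otherwise stay |
| elsewhere in $\mathcal O$ | $1/2$ | reset |

Only the pairs in the first row are hidden. We call them *arms*, and playing one is a *pull*. Counting exits and inner nodes, there are at most six classes. Any state can be reached by descending to a leaf, exiting, and descending again. The diameter is thus at most $4H+2\log_2S\le D$.

Independently for each context, choose one *special* arm uniformly and draw its transition distribution from $\Pi_1$. Draw those of the other, *ordinary*, arms independently from $\Pi_0$. The information given to the learner does not depend on these draws.

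**Gaps.** Let $\theta_x=\max_ap_{x,a}(G)$, and let $\bar\theta\le\rho$ be its average over contexts. Put
$$e=\frac{H\bar\theta}{2(2-\rho+H\rho)}\in[0,\tfrac12],\qquad g=\tfrac12+e.$$
Define $h$ to be $\frac H2(\theta_x-\bar\theta)$ at context $x$, $(\frac12-e)H$ on $G$, $-eH$ on $B$, $-e$ elsewhere in $\mathcal O$, and $H/2$ at inner nodes. Then $|h|\le H/2$, and $h$ averages to zero over contexts.

Substitution shows that $\Delta(s,a)=g+h(s)-\mu(s,a)-p(\cdot|s,a)h$ is:

- equal to $\frac H2(\theta_x-p_{x,a}(G))$ for an arm, hence at least $H\Phi/8$ for an ordinary arm;
- zero for non-exit actions in $\mathcal O$;
- at least $1/4$ for exits and at inner nodes.

A policy that pulls best arms and never exits has gain $g$, so $g_\star\ge g$. By telescoping, the regret averaged over the prior is at least $Z-H$, where $Z=\mathbb E\sum_{t\le T}\Delta(s_t,a_t)$.

Up to time $T$, let $O_x$ count the ordinary pulls at $x$, $Y_x$ the successful exits from $x$, and $Y$ all successful exits. The expected number of exit attempts is $4H\,\mathbb EY$. Since $\Phi\le1$,
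$$Z\ge H\,\mathbb EY+\frac{H\Phi}8\sum_x\mathbb EO_x\ge\frac{H\Phi}8\sum_x\mathbb E[O_x+Y_x].\tag{9}$$
For the analysis, let the learner play action 1 forever after time $T$.

**Special arms are found late.** Let $k=\lfloor(A-1)/2\rfloor(\nu+1)$, so that $c_0An/4\le k\le An$. Let $\mathcal E_{x,a}$ be the event that arm $a$ occurs at most $\nu$ times among the first $k+\nu$ pulls at $x$.

At most $\lfloor(A-1)/2\rfloor$ arms can occur more than $\nu$ times among these pulls. So if all arms at $x$ were drawn from $\Pi_0$, the probabilities of the events $\mathcal E_{x,a}$ would average at least $1/2$ over $a$.

Draw the successive outcomes of every pair in advance. Then $\mathcal E_{x,a}$ is a function of the first $\nu$ outcomes of $(x,a)$ and of randomness independent of this arm. By Proposition 1(iii), drawing this arm from $\Pi_1$ instead changes the probability by at most $1/4$. Writing $\mathcal E_x$ for the event belonging to the special arm, we obtain $\mathbb P(\mathcal E_x)\ge1/4$.

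**Contexts are visited often.** Let $\mathcal L_x$ be the event that at least $3k$ resets land at $x$ during the first $T$ steps. On $\mathcal L_x$, the learner leaves $x$ at least $3k-1$ times by time $T$. So either $Y_x\ge k$, or there are at least $2k\ge k+\nu$ pulls at $x$. Therefore
$$O_x+Y_x\ge k\quad\text{on }\mathcal E_x\cap\mathcal L_x.\tag{10}$$

Suppose that $Z\le H\Phi Mk$, and put $k'=32Mk$. By (2) and (9), $Z\le HWk'$ and $\mathbb EY\le Wk'$. Let $\tau$ be the time of the $k'$-th reset. We count the steps up to $\tau$.

- Exit attempts and inner steps number at most $4Z+\log_2S\le4HWk'+k'$ in expectation.
- Pulls number at most $k'+Y$, hence at most $2k'$ in expectation.
- Non-exit steps in $\mathcal O\setminus(G\cup B)$ number at most $k'$.
- The set $G\cup B$ is entered at most $2\rho k'+\mathbb EY\le3Wk'$ times in expectation. Each entry is followed by at most $H$ non-exit steps there in expectation.

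Thus
$$\mathbb E\tau\le7k'(1+DW)\le224\,SAn(1+DW)\le T/16,$$
and $\mathbb P(\tau>T)\le1/16$.

The number of the first $k'$ resets that land at $x$ is binomial with mean $32k$. By Chebyshev's inequality, it is below $3k$ with probability at most $32/29^2<1/16$. Hence $\mathbb P(\mathcal L_x)\ge7/8$ and $\mathbb P(\mathcal E_x\cap\mathcal L_x)\ge1/8$. Now (9) and (10) give
$$Z\ge H\Phi Mk/64.$$
This inequality also holds if the supposition $Z\le H\Phi Mk$ is false. Substituting $H=D/8$, $M\ge S/4$ and $k\ge c_0An/4$ completes the proof. ∎

## Appendix D. Proofs of Lemmas 2–4

Let $\widehat v$ be the average of $k$ i.i.d. variables in $[0,1]$ with mean $v$. Theorem 1 of Hoeffding (1963) gives $\mathbb P(k\,\mathrm{kl}(\widehat v,v)>L)\le2e^{-L}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. Since $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$,
$$\mathbb P\big(|\sqrt{\widehat v}-\sqrt v|>\sqrt{L/k}\big)\le2e^{-L}.\tag{11}$$

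**Proof of Lemma 2.** In a localized epoch, the states in bin $k$ have distinct ranks, all in $J_k$. So the bin has mass at most $q(J_k)$, and if it is closed it contributes at most $d(J_k)$ to the left side of (4). This proves (4).

The sets $J_k$ with a given residue modulo 3 are disjoint $n$-clusters. By Lemma 1(a), the corresponding sum $F$ is at most $\Phi_q(n)$. For this residue, the closed bins have total dispersion at most $F$. By Lemma 1(b), the open bins have total mass at most $nF^2$. Summing over the three residues finishes the proof. ∎

**Proof of Lemma 3.** In a localized epoch, a resolved state compares strictly with every other state in the same way under $\widehat p$ and $p$. Its empirical rank is therefore its true rank. An unresolved state $x$ satisfies $|\sqrt{p(x)}-\sqrt{p(y)}|\le4\omega=n^{-1/2}$ for some $y\ne x$. Thus $p(I)\le W_q(n)$.

For an accurate list of length $k\ge1$,
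$$|\widehat q-q_j|\le2\sqrt{\widehat qL/k}+L/k\le2\sqrt{q_jL/k}+3L/k,$$
which gives (4).

Each play that is charged the radius of a list lengthens that list. If group $c$ is played $T_c$ times, its list of rank $j$ contributes at most $1+4\sqrt{q_jLT_c}+3L(1+\log T)$. A resolved rank carries a value that occurs only once in $q$, so each group has at most $\Gamma+1$ such ranks. Summing, and using $\sum_c\sqrt{T_c}\le\sqrt{CT}$, gives the last claim. ∎

**Proof of Lemma 4.** Put $f_r=0$ for $r\le0$. For $1\le i\le m$ and $0\le j<\log_2m$, let
$$u_{ij}=f_{i-2^j}-f_{i-2^{j+1}},\qquad v_{ij}=p\,u_{ij}.$$
Then $0\le u_{ij}\le1$ and $\sum_ju_{ij}=f_{i-1}$.

If $i\le2^j$, then $u_{ij}=0$ and we set $\widehat v_{ij}=0$. Otherwise, let $\widehat v_{ij}$ be the average of $u_{ij}$ over the $2^j$ samples $X_{i-2^j},\dots,X_{i-1}$. These samples are independent of $u_{ij}$. Define
$$\underline f_i=\sum_j\Big(\sqrt{\widehat v_{ij}}-\sqrt{L/2^j}\Big)_+^2.$$
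By (11) and a union bound, with the stated probability the $j$-th summand lies in $[v_{ij}-4\sqrt{v_{ij}L/2^j},\,v_{ij}]$ for all $i,j$. In particular, $\underline f_i\le pf_{i-1}$.

For fixed $j$, each increment $f_r-f_{r-1}$ occurs in at most $2^j$ of the functions $u_{ij}$. Hence $\sum_iv_{ij}\le2^jp(I)$, and Cauchy–Schwarz gives
$$\sum_i4\sqrt{v_{ij}L/2^j}\le4\sqrt{mL\,p(I)}.$$
Sum over $j$ and add $\sum_ip(f_i-f_{i-1})\le1$. ∎

## Appendix E. Regret Analysis of Resolve: Proof of Theorem 2

Let $R$ be a sufficiently large constant times the claimed bound, with $L^3$ in place of $L^6$.

**Lemma 5.** Consider Run$(g,\ell)$ from any state, with $g\in[0,1]$ and $\ell\le T$.

(i) If $g\le g_\star$, it rejects with probability at most $T^{-4}$.

(ii) If $g>g_\star+4R/\ell$, it rejects with probability at least $1/2$.

(iii) Its expected regret is at most $R+(g_\star-g)_+\ell$.

**Proof.** Draw the successive transitions of each pair in advance. If a visit never occurs, set $f_i=f_{i-1}$. Conditionally on the earlier epochs of a pair, the hypotheses of Lemma 4 then hold in each of its epochs.

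In Case 2, consider also the ideal lists that record $\mathbf 1\{s_{t+1}=\sigma(j)\}$ at the same times as the actual lists, where $\sigma$ is the true profile of the pair played. The decision to record precedes the transition, so each ideal list is an initial segment of an i.i.d. Bernoulli$(q_j)$ sequence. When all epochs are localized, the ideal and actual lists coincide.

Call the run *good* if all epochs are localized, the conclusion of Lemma 4 holds in each, and, in Case 2, all ideal lists are accurate. This involves at most $4(SAT)^2$ applications of (11). The run is therefore good with probability at least $1-T^{-4}$.

*Optimism.* In a good run, $\underline f_i\le pf_{i-1}\le p(\Lambda_t\mathbf 1_I)$, because $\Lambda_t$ is nondecreasing. By (4) and (5),
$$0\le U_t(s,a)-pV_t\le D\big(2\epsilon+p(\Lambda_t\mathbf 1_I)-\underline f_i\big).\tag{12}$$
The left inequality also holds for known and unvisited pairs. If $g\le g_\star$ and $V_t\ge h_\star$, then (1) gives $Q_t\ge h_\star(s_t)\ge0$. So the run does not reject and $V_{t+1}\ge h_\star$. Induction proves (i).

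*Estimation errors.* Let $\tau$ be the number of steps played. Write $\mu_t,p_t,U_t$ for the quantities of the pair played at time $t$. By (12), Lemma 4 and $m=16Ln$, the errors $U_t-p_tV_t$ in one epoch of a good run sum to at most
$$D\Big(2\sum\epsilon+1+16L\log_2(m)\sqrt{n\,p(I)}\Big),$$
where $\sum\epsilon$ runs over the visits of the epoch.

In Case 1, Lemma 2 bounds this by $O(DL^2(1+n\Phi_q(n)))$. In Case 2, Lemma 3 bounds it by $2D\sum\epsilon+O(DL^2(1+\sqrt{nW_q(n)}))$, and also controls the sum of all radii over the run.

A pair with $N_{s,a}$ visits has at most $L$ epochs, each with $n\le N_{s,a}$, and its first visit contributes at most $D$. By (3),
$$\Psi_q(N_{s,a})\le(1+N_{s,a}/N)\Psi_q(N),$$
and likewise for $\Psi_q^+$. Moreover, $\sum_{s,a}(1+N_{s,a}/N)\le2SA$. Runs that are not good add at most $DT\cdot T^{-4}$ in expectation. Altogether,
$$\mathbb E\sum_{t\le\tau}(U_t-p_tV_t)\le R/2.$$

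*Telescoping.* Since $V_{t+1}(s_t)\le Q_t$,
$$g-\mu_t\le(U_t-p_tV_t)+p_tV_t-V_{t+1}(s_t).$$
The event $\{t\le\tau\}$ is decided before $s_{t+1}$ is drawn, so in expectation we may replace $p_tV_t$ by $V_t(s_{t+1})$. Now
$$V_t(s_{t+1})-V_{t+1}(s_t)=(V_t-V_{t+1})(s_{t+1})+(V_t-V_{t+1})(s_t)+\big[V_{t+1}(s_{t+1})-V_t(s_t)\big].$$
The first two terms each sum to at most $SD$, by monotonicity. The last sums to at most $D$. Thus, for every $g$,
$$\mathbb E\sum_{t\le\tau}(g-\mu_t)\le R,$$
which implies (iii).

Finally, (1) gives $\mathbb E\sum_{t\le\tau}(\mu_t-g_\star)\le D\le R$. Hence $(g-g_\star)\mathbb E\tau\le2R$. Under the hypothesis of (ii), this gives $\mathbb E\tau\le\ell/2$. A run that does not reject has $\tau=\ell$, so Markov's inequality proves (ii). ∎

**Proof of Theorem 2.** Completing level $\ell$ requires a passed test, hence at least $\ell$ steps. So there are $O(\log T)$ levels, $O(\log^2T)$ tests and $O(\log^3T)$ runs. A run cut off at time $T$ is a run with a smaller cap, fixed when it starts.

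Call a completed test *wrong* if it fails with $g\le g_\star$, or passes with $g>g_\star+4R/\ell$. By Lemma 5, each test is wrong with conditional probability $O(T^{-2})$. Steps after the first wrong test therefore contribute $O(1)$ to the expected regret.

As long as no test is wrong, every level starts with
$$g_\star-1/T<u\le g_\star+8R/\ell.$$
This is clear for $\ell=1$. The upper bound is preserved because the new $u$ has passed a test before $\ell$ doubles. The lower bound is preserved because either $u$ is unchanged or $u+1/T$ has failed.

If $u_{k-1}$ fails, then $u_{k-1}>g_\star$, and so
$$u_k\ge u_{k-1}-(u-u_{k-1})-1/T\ge g_\star-8R/\ell-1/T.$$
All targets tested at level $\ell$ thus obey this lower bound. By Lemma 5(iii), each run started before any test has gone wrong has conditional expected regret at most $10R$. The total is $O(R\log^3T)$. ∎

## Appendix F. Proofs for Section 5

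**Corollary 1.** Theorem 1 applies to every $n\in[1,N/(2c_1D)]$. Values $n<1$ do not affect the supremum defining $\Psi_q$, because $\Phi_q\le1=\Phi_q(1)$. By (3),
$$\mathfrak R^\star(q)\ge\frac{c_2}{2c_1}DSA\,\Psi_q(N/D)-D.$$
Since $\Psi_q(N/D)\ge1$, the last term is absorbed when $SA$ is large. The leftmost inequality of the corollary is (3), and the rightmost is Theorem 2(a). ∎

**The table.** If distinct values of $\sqrt{q_i}$ differ by at least $\delta$, then $\Phi_q(n)=0$ for $n>\delta^{-2}$. By (2), $\Psi_q\le1/\delta$. This gives the three upper bounds, with $\delta=1/11$, $\Gamma^{-1/2}$ and $\varepsilon$.

The first lower bound uses $\Phi_q(1)=1$. For the second, $[S]$ is an $n$-cluster of dispersion 1 when $n\le\Gamma$, so $\Phi_q(n)=n^{-1/2}$ for $1\le n\le\Gamma$. For the third, take $n=1/(4\varepsilon^2)$, $J=\{1,2\}$ and $x_J=2\varepsilon$, which gives $n\Phi_q(n)\ge1/(2\varepsilon)$. ∎

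**Corollary 2.** Constants here depend on $\alpha$. For $i<\Gamma$,
$$\sqrt{q_i}-\sqrt{q_{i+1}}\asymp i^{-(\alpha+2)/2},$$
and the gap from $\sqrt{q_\Gamma}$ to zero is at least of order $\Gamma^{-(\alpha+2)/2}$. A nonzero entry counted in $W_q(n)$ therefore has index $i\gtrsim n^{1/(\alpha+2)}$. Summing the tail gives
$$nW_q(n)\lesssim n^{1-(\alpha-1)/(\alpha+2)}=n^{2\gamma}.$$
Also, $W_q(n)=0$ once $n$ exceeds a constant times $\Gamma^{\alpha+2}$. Hence $\Psi_q(N)\le\Psi_q^+(N)\lesssim\min\{N^\gamma,\Gamma^{3/2}\}$, and Theorem 2(a) gives the upper bound.

For the lower bound, let $1\le n\le c\,\Gamma^{\alpha+2}$ with $c$ small. Choose an integer $k\le\Gamma/2$, of order $n^{1/(\alpha+2)}$, large enough that consecutive indices in $[k,2k]$ form $n$-clusters. This interval contains at least $k/2$ disjoint such clusters. Each has mass of order $k^{-\alpha}$ and dispersion of order $k^{-\alpha-1}$.

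For small $c'$, the choice $x_J=c'k^{-\alpha-3/2}$ is feasible, since $\sum_Jx_J^2/q(J)\lesssim c'^2k^{-\alpha-2}$. Therefore
$$n\Phi_q(n)\gtrsim k^{\alpha+2}\cdot k^{-\alpha-1/2}=k^{3/2}\asymp n^\gamma.$$
The bound $n\Phi_q(n)\gtrsim n^\gamma$ also holds at $n=1$, for any $\Gamma$. Now take
$$n=\max\Big\{1,\ c''\min\big\{N,\ (N/D)^{1/(2\gamma)},\ \Gamma^{\alpha+2}\big\}\Big\}.$$
For small $c''$, the bounds $nW_q(n)\lesssim n^{2\gamma}$ and $N\ge2c_1D$ show that the horizon condition of Theorem 1 holds. That theorem gives the lower bound.

Finally, $N^\gamma\le\sqrt{N/D}$ exactly when $N\ge D^{(\alpha+2)/(\alpha-1)}$. If $\alpha>2$, then $\kappa\lesssim1$, and Theorem 2(b) with one group adds only $\widetilde O(D\sqrt T+D\Gamma)$. This is absorbed, because $\Gamma\le SA$, and $\sqrt T\le SA\,N^\gamma$ when $N\le(SA)^{(\alpha+2)/(\alpha-1)}$. ∎
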